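\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\et}{\epsilon_{\mathrm{time}}}
\newcommand{\er}{\epsilon_{\mathrm{RR}}}
\newcommand{\wh}{\widehat}
\newcommand{\KL}{\mathrm{KL}}

\title{\bf The Price of Unknown Censoring for Mean Survival Estimation from Locally Differentially Private Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Censored survival records can be released under local differential privacy (LDP) by adding Laplace noise to the log time and randomly flipping the event indicator. The restricted mean survival time is estimable at rate $n^{-1/2}$ from this release if the censoring distribution is known, and from the unperturbed records even if it is not. We ask what happens when noise and unknown censoring are present together. For event and censoring hazards of H\"older smoothness $s_T$ and $s_C$, we determine the minimax risk up to constant factors, jointly in the sample size and both privacy budgets. There are three regimes. At fixed budgets, the rate $n^{-1/2}$ is attainable if and only if $\min(s_T,s_C)\ge1$ and $s_T+s_C\ge5/2$. The optimal rate is $n^{-6/13}$ for Lipschitz hazards and $n^{-2/9}$ for bounded hazards. An estimator that fits only the smoother hazard is optimal in all regimes. In the interior of the root-$n$ region it can be tuned to be asymptotically normal around the true value.

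\medskip
\noindent\textbf{Keywords:} censoring; deconvolution; differential privacy; minimax rate; randomized response; restricted mean survival time.
\end{abstract}

\section{Introduction}

A clinical study with a time-to-event outcome is often summarized by its restricted mean survival time (RMST), the area under the survivor curve up to a fixed horizon \citep{RP}. With ordinary right-censored data, the area under the Kaplan--Meier curve estimates it at rate $n^{-1/2}$ \citep{Gill}. The analyst needs no knowledge of the censoring distribution and no smoothness.

Under local differential privacy (LDP, e.g., \citealp{DJW}) the analyst sees only randomized records. \citet{EE} studied a release in which only the event indicator is randomized, and \citet{HY} studied differentially private tests for survival data. \citet{XCF} protect the whole record, using Laplace noise for the log time and randomized response for the indicator. They give an inverse-probability-weighted (IPW) estimator of the survivor function, which uses the censoring distribution, and a Nelson--Aalen type estimator, which does not. For the latter they obtain the uniform rate $(\log n/n)^{2/7}$ under two derivatives. The two estimators behave almost identically in their simulations. This leads us to ask whether ignorance of the censoring distribution is really harmless for this release. The RMST is a natural test, because an IPW estimator recovers it at rate $n^{-1/2}$ in spite of the noise.

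The measurement error literature does not settle the question. For censored and contaminated times, \citet{CMS} and \citet{CSS} bound the integrated risk of hazard estimators. For uncensored data, \citet{BC} treat linear functionals and \citet{Butucea} treats the integrated squared density. Under Laplace noise the latter has a root-$n$ threshold at smoothness $9/4$, and \citet{BRS} find the thresholds for optimally chosen LDP mechanisms. \citet{KV} obtain private root-$n$ inference for doubly robust parameters, but their mechanisms for continuous data leave a record intact with positive probability. To our knowledge, neither the minimax rate nor a root-$n$ estimator has been given for mean survival from noisy times with unknown censoring.

In this paper, we determine the minimax rate for every pair of H\"older indices of the two hazards, with no logarithmic gap and with the dependence on both budgets. Unknown censoring can cost a power of $n$, even when the indicators are released exactly. Under the two derivatives assumed by \citet{XCF}, imposed on the whole follow-up window, the rate is $n^{-1/2}$.

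Several of our tools are borrowed. Apart from its treatment of the boundary, our estimating equation is of the deconvolved spline least-squares type used by \citet{CMS}. Estimating its two sides on separate subsamples follows \citet{NR}, and the bias is controlled by the Aubin--Nitsche duality argument \citep{Ciarlet}. The lower bound compares two mixtures of sign perturbations, as in \citet{RTLV}. What is particular to our problem is the choice of alternatives: they share the law of the observed time and differ only in which exits are labelled as events.

Section~\ref{sec:method} presents the model, the estimator and the theorems. Section~\ref{sec:illus} illustrates the rates and Section~\ref{sec:disc} discusses their scope. All proofs are in the Supplementary Materials.

\section{Methodology}\label{sec:method}

\subsection{Preliminary on the Released Data and the Target}

Let the event time $T$ and the censoring time $C$ be independent and larger than $t_0>0$. Follow-up ends at $\tau$. With $\Delta=\log(\tau/t_0)$, an unperturbed record is
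\[
Y=\Delta^{-1}\log\{\min(T,C,\tau)/t_0\}\in[0,1],\qquad \delta=I\{T\le\min(C,\tau)\}.
\]
Let $\lambda_T$ and $\lambda_C$ be the hazards of $T$ and $C$ on this rescaled log axis, and put
\[
S(y)=\exp\Big(-\int_0^y\lambda_T\Big),\qquad G(y)=\exp\Big(-\int_0^y\lambda_C\Big),\qquad H(y)=S(y)G(y)=\Pr(Y\ge y).
\]
Events and censorings have sub-densities $\lambda_TH$ and $\lambda_CH$ on $(0,1)$. The remaining mass $H(1)$ sits at $(Y,\delta)=(1,0)$.

We use the release of \citet{XCF}. The analyst receives $n$ independent copies of $(Y^*,\delta^*)$, where
\begin{equation}\label{eq:release}
Y^*=Y+e,\qquad f_e(z)=\frac{1}{2b}\exp(-|z|/b),\qquad \Pr(\delta^*=\delta)=\frac{1+\kappa}{2}.
\end{equation}
Here $b=1/\et$ and $\kappa=\tanh(\er/2)$, and the noise, the flip and the record are independent. The release is $(\et+\er)$-LDP.

Our target is
\[
\theta=\int_0^1w(y)S(y)\,dy
\]
for a known, strictly positive $w\in C^\infty[0,1]$. For $w(y)=\Delta t_0\exp(\Delta y)$, the RMST $\E\min(T,\tau)$ equals $t_0+\theta$.

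Integrals without limits are over $[0,1]$. We write $\|\cdot\|$ for the $L^2[0,1]$ norm and $\|g\|_{(l)}=\sum_{j\le l}\|g^{(j)}\|$ for the Sobolev norms. For $s>0$, with $l$ the largest integer strictly below $s$, let
\[
\|g\|_{C^s}=\sum_{j\le l}\|g^{(j)}\|_\infty+\sup_{x\ne y}\frac{|g^{(l)}(x)-g^{(l)}(y)|}{|x-y|^{s-l}},
\]
and let $\|g\|_{C^0}=\|g\|_\infty$. Thus $s=1$ means Lipschitz, and $s=0$ means bounded and measurable.

\subsection{Proposed De-biased Estimation of Mean Survival}

Laplace noise is undone by $\Phi\mapsto\Phi-b^2\Phi''$ \citep{SC,Calmon}. We use a version that needs $\Phi$ only on $[0,1]$:
\[
\A\Phi(z)=\begin{cases}\Phi(0)-b\Phi'(0),&z<0,\\ \Phi(z)-b^2\Phi''(z),&0\le z\le1,\\ \Phi(1)+b\Phi'(1),&z>1.\end{cases}
\]
If $\|\Phi\|_{(2)}<\infty$, then $\E\A\Phi(y+e)=\Phi(y)$ for all $y\in[0,1]$; see Supplement A. As in \citet{XCF}, the indicator is reconstructed by $\wh\delta=\{\delta^*-(1-\kappa)/2\}/\kappa$, which has conditional mean $\delta$.

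Split the sample into three equal folds, discarding at most two records, and let $\mathrm P_j$ denote the average over fold $j$. The statistic
\[
\wh R_j(g)=\mathrm P_j\Big[\A\Big(\int_0^{\cdot}g\Big)(Y^*)\Big]
\]
is unbiased for $\E\int_0^Yg=\int gH$. If $G$ is known, $\wh R_3(w/G)$ is therefore an unbiased IPW estimator of $\theta$.

If $G$ is unknown, we fit one of the two hazards, denoted by $\nu$. Put $\wh d=\wh\delta$ if $\nu=\lambda_T$, and $\wh d=1-\wh\delta$ if $\nu=\lambda_C$. The statistic
\[
\wh D(\psi)=\mathrm P_1\big[\wh d\,\A\psi(Y^*)\big]
\]
is unbiased for $\int\psi\nu H$ provided that $\psi(1)=0$, a condition which removes the atom at the end of follow-up. Let $\V$ be the space of $C^{r-1}$ splines of degree $r\ge3$ on $k$ equal cells of $[0,1]$. For a constant $K\ge1$, we make $v\in\V$ vanish at $1$ by setting
\[
v^\circ(y)=v(y)-v(1)\{1-Kk(1-y)\}_+^3 .
\]
Define $\wh\nu\in\V$ by the banded linear system
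\begin{equation}\label{eq:system}
\wh R_2(\wh\nu\,v^\circ)=\wh D(v^\circ)\qquad\text{for all }v\in\V,
\end{equation}
with $\wh\nu=0$ if the system is singular. Let $\wh\Lambda(y)$ be $\int_0^y\wh\nu$ clipped to $[-1,L+1]$, where $L$ bounds the hazards. We then take a Nelson--Aalen form or an IPW form:
\begin{equation}\label{eq:est}
\widetilde\theta=\int w\exp(-\wh\Lambda)\quad\text{if }\nu=\lambda_T,\qquad\quad
\widetilde\theta=\wh R_3\{w\exp(\wh\Lambda)\}\quad\text{if }\nu=\lambda_C .
\end{equation}
The proposed estimator $\wh\theta$ is the average of $\widetilde\theta$ over the three cyclic rotations of the folds, clipped to $[-1,1+\int w]$.

Equation \eqref{eq:system} involves no smoothed estimate of $H$. For this reason the bias of $\wh\theta$ is a product of two approximation errors, one of which benefits from the full smoothness of $\nu$.

\subsection{Asymptotic Properties}

We work under the following conditions.

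\begin{assumption}\label{as:class}
For fixed $s_T,s_C\ge0$ and $L>0$, the pair $(\lambda_T,\lambda_C)$ belongs to the class $\mathcal P$ of nonnegative hazards with $\|\lambda_T\|_{C^{s_T}}\le L$ and $\|\lambda_C\|_{C^{s_C}}\le L$. We write
\[
M=\max(s_T,s_C),\qquad m=\min(s_T,s_C),\qquad p=s_T+s_C+1 .
\]
\end{assumption}

\begin{assumption}\label{as:budget}
We have $n\ge3$, $0<\et\le\bar\epsilon$ for a fixed $\bar\epsilon<\infty$, and $0<\er\le\infty$. The effective sample sizes
\[
N_1=n\et^3,\qquad N_2=n\et^3\kappa^2
\]
satisfy $N_2\ge1$.
\end{assumption}

\begin{assumption}\label{as:tuning}
The fitted hazard $\nu$ is one with index $M$. The degree is a fixed integer $r\ge\max(3,M+1)$, and $K=(r+1)^2\exp(4L)$.
\end{assumption}

Assumption~\ref{as:budget} lets both budgets shrink with $n$, and it includes exactly observed indicators. Assumption~\ref{as:tuning} concerns only the estimator. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $s_T,s_C,L,w,\bar\epsilon$ and $r$. Define
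\begin{equation}\label{eq:rate}
\rho_n=N_2^{-1/2}+N_2^{-\frac{p}{2M+4}}+(N_1N_2)^{-\frac{p}{2p+7}},\qquad
k_*=\min\Big\{N_2^{\frac1{2M+4}},\,(N_1N_2)^{\frac1{2p+7}}\Big\},
\end{equation}
so that $\rho_n\asymp N_2^{-1/2}+k_*^{-p}$.

\begin{theorem}[Upper Bound]\label{thm:upper}
Under Assumptions~\ref{as:class}--\ref{as:tuning}, the estimator with $k=\lfloor k_*\rfloor$ satisfies
\[
\sup_{\mathcal P}\E|\wh\theta-\theta|\lesssim\rho_n .
\]
If $G$ is known, then $\sup_{\mathcal P}\E|\wh R_3(w/G)-\theta|\lesssim N_1^{-1/2}$ for all $s_T,s_C\ge0$.
\end{theorem}

\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
Under Assumptions~\ref{as:class} and~\ref{as:budget}, every estimator $\check\theta$ computed from the release \eqref{eq:release} satisfies
\[
\sup_{\mathcal P}\E|\check\theta-\theta|\gtrsim\rho_n .
\]
Hence the minimax risk is of order $\rho_n$. At fixed budgets it is of order $n^{-1/2}$ if and only if
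\begin{equation}\label{eq:region}
\min(s_T,s_C)\ge1\qquad\text{and}\qquad s_T+s_C\ge5/2 .
\end{equation}
\end{theorem}

For the limit law, put $W(y)=\int_y^1wS$, $\Psi=W/H$ and
\[
\xi=\A\Big(\int_0^{\cdot}\lambda_T\Psi\Big)(Y^*)-\wh\delta\,\A\Psi(Y^*).
\]

\begin{theorem}[Asymptotic Normality]\label{thm:clt}
Suppose that Assumptions~\ref{as:class}--\ref{as:tuning} hold with fixed hazards and budgets, and that both inequalities in \eqref{eq:region} are strict. With $k=\lceil n^{1/7}/\log n\rceil$,
\[
\sqrt n(\wh\theta-\theta)=n^{-1/2}\sum_{i=1}^n\xi_i+o_p(1)\stackrel d\longrightarrow N(0,\E\xi^2).
\]
\end{theorem}

\begin{remark}
The two conditions in \eqref{eq:region} have different sources. The function $\Psi$ has one derivative more than the rougher hazard, and $\A$ uses two derivatives. This accounts for the first condition. The second arises because oscillations in the at-risk function and in the event sub-density can each be undetectable, while their product shifts the cumulative hazard. For Lipschitz hazards, $\E\xi^2$ is bounded over $\mathcal P$ at fixed budgets, yet the rate $n^{-1/2}$ is unattainable. This is a phenomenon of the kind found by \citet{RB}, here in a survival model without covariates.
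\end{remark}

\begin{remark}
The rate depends on $n$ and $\et$ only through $n\et^3$. The sample size rule that \citet{XCF} derive from their bound for the curve is based on $n\et^4$. One power is saved because the Laplace density is at most $1/(2b)$, so that few released times fall where the term $b^2\Phi''$ is active.
\end{remark}

\begin{remark}
Theorem~\ref{thm:clt} is centered at $\theta$ and so yields confidence intervals. Compute $\wh\theta$ on each of a fixed number $q\ge2$ of disjoint batches of equal size. If $\E\xi^2>0$, the Student interval with $q-1$ degrees of freedom has asymptotically exact coverage.
\end{remark}

\section{Illustration of the Rates}\label{sec:illus}

At fixed budgets the minimax risk is of order $n^{-\zeta}$, where
\[
\zeta=\min\Big\{\frac12,\ \frac{s_T+s_C+1}{2\max(s_T,s_C)+4},\ \frac{s_T+s_C+1}{s_T+s_C+9/2}\Big\}.
\]
Outside the region \eqref{eq:region}, the second expression applies when $|s_T-s_C|\ge1/2$ and the third applies otherwise. Table~\ref{tab} evaluates this formula.

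\begin{table}[htbp]\centering
\caption{The minimax exponent $\zeta$ with unknown censoring. With known censoring, the rate $n^{-1/2}$ is attained in every cell.}\label{tab}
\begin{tabular}{lccccc}\toprule
&$s_C=0$&$s_C=1/2$&$s_C=1$&$s_C=3/2$&$s_C=2$\\\midrule
$s_T=0$&$2/9$&$3/10$&$1/3$&$5/14$&$3/8$\\
$s_T=1/2$&$3/10$&$4/11$&$5/12$&$3/7$&$7/16$\\
$s_T=1$&$1/3$&$5/12$&$6/13$&$1/2$&$1/2$\\
$s_T=3/2$&$5/14$&$3/7$&$1/2$&$1/2$&$1/2$\\
$s_T=2$&$3/8$&$7/16$&$1/2$&$1/2$&$1/2$\\\bottomrule
\end{tabular}
\end{table}

The table is symmetric. Although $\theta$ does not involve the censoring distribution, the smoothness of censoring matters exactly as much as that of survival. If one index is below $1$, no finite value of the other restores the rate $n^{-1/2}$. When $\lambda_TH$ and $H$ have two bounded derivatives on the whole window, we are in the cell $(s_T,s_C)=(2,1)$, where the rate is $n^{-1/2}$. For comparison, integrating the uniform bound of \citet{XCF} over their evaluation interval gives $(\log n/n)^{2/7}$.

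\section{Discussion and Conclusion}\label{sec:disc}

Neither Laplace noise nor unknown censoring alone prevents root-$n$ estimation of mean survival. Together they do, unless the hazards satisfy \eqref{eq:region}. Both classical forms of estimator have a role when censoring is unknown: the Nelson--Aalen form is optimal when survival is smoother, and the IPW form with fitted weights is optimal when censoring is smoother.

Our results have several limitations. First, the lower bound concerns the release \eqref{eq:release}, and other LDP mechanisms may do better. Second, the horizon of the RMST is the point at which times are clipped before release. An earlier horizon gives a discontinuous weight $w$, which we do not cover. Third, the estimator in Theorem~\ref{thm:upper} uses the smoothness indices, and we leave adaptation open. Finally, the constants have not been optimized and we have not studied finite-sample performance numerically.

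\clearpage
\begin{center}{\LARGE\bf Supplementary Materials}\end{center}

\section*{A. Proof of Theorem 1}

\begin{proof}
We derive an exact representation for linear functionals of $\wh\nu-\nu$. We apply it once to the linear part of $\widetilde\theta-\theta$ and once to the quadratic remainder. Until the last step, $k$ is any integer with $1\le k\le N_2^{1/4}$. Put $\eta=\exp(-2L)$, so that $\eta\le H\le1$.

\medskip\noindent{\bf The inversion formula.}
For $0\le y<z<1$,
\[
\{\Phi(z)-b^2\Phi''(z)\}f_e(z-y)=-\frac12\frac{d}{dz}\Big[\{\Phi(z)+b\Phi'(z)\}\exp\{-(z-y)/b\}\Big].
\]
The contribution of $z>1$ to $\E\A\Phi(y+e)$ cancels the boundary term at $1$. Thus $z>y$ contributes $\{\Phi(y)+b\Phi'(y)\}/2$ in total. By symmetry, $z<y$ contributes $\{\Phi(y)-b\Phi'(y)\}/2$, and so $\E\A\Phi(y+e)=\Phi(y)$. Since $f_e\le1/(2b)$ and $b\ge1/\bar\epsilon$,
\[
\E\{\A\Phi(y+e)\}^2\le\frac{\|\Phi-b^2\Phi''\|^2}{2b}+(\|\Phi\|_\infty+b\|\Phi'\|_\infty)^2\lesssim b^3\|\Phi\|_{(2)}^2 .
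\]
Write $\sD(\psi)=\wh D(\psi)-\int\psi\nu H$ when $\psi(1)=0$. Write also $\sR_j(g)=\wh R_j(g)-\int gH$ and $\sR=\sR_2$. These are centered, and $|\wh d|\le1/\kappa$ gives
\begin{equation}\label{eq:var}
\E\sD(\psi)^2\lesssim\|\psi\|_{(2)}^2/N_2,\qquad \E\sR_j(g)^2\lesssim\|g\|_{(1)}^2/N_1 .
\end{equation}
As $\|w/G\|_{(1)}\lesssim1$, this proves the assertion for known $G$.

\medskip\noindent{\bf Facts about splines.}
We use two standard properties of B-splines and local quasi-interpolants \citep[Chapter~5]{DL}.

(S1) The suitably scaled B-splines $\beta_1,\dots,\beta_{k+r}$ form a basis of $\V$. Each is supported on at most $r+1$ consecutive cells, and $\beta_i,\beta_j$ share no cell if $|i-j|>r$. For $l\le2$,
\[
\|\beta_j^{(l)}\|_\infty\lesssim k^{l+1/2},\qquad \Big\|\sum c_j\beta_j\Big\|^2\asymp\sum c_j^2,\qquad \Big\|\sum c_j\beta_j\Big\|_\infty\asymp k^{1/2}\max|c_j| .
\]

(S2) If $\|g\|_{C^s}\lesssim1$ with $0\le s\le r$, there is $v\in\V$ with $\|g-v\|_\infty\lesssim k^{-s}$ and $\|v^{(l)}\|_\infty\lesssim k^{(l-s)_+}$ for $l\le2$. For those $l\le2$ with $l<s$, also $\|(g-v)^{(l)}\|_\infty\lesssim k^{l-s}$.

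Expanding $v\in\V$ in Legendre polynomials on the last cell gives $v(1)^2\le k(r+1)^2\|v\|^2$. The function $\{1-Kk(1-y)\}_+^3$ is supported in that cell and has squared norm $1/(7Kk)$. By the choice of $K$ and (S1),
\begin{equation}\label{eq:inverse}
\|v^\circ-v\|\le\frac\eta2\|v\|,\qquad \|v\|_{(l)}+\|v^\circ\|_{(l)}\lesssim k^l\|v\|\quad(l\le2).
\end{equation}
Moreover, $\beta_j^\circ$ is supported within the support of $\beta_j$ and obeys the same derivative bounds.

\medskip\noindent{\bf Stability of the linear system.}
Let $\sB(u,v)=\int uv^\circ H$ and $\wh\sB(u,v)=\wh R_2(uv^\circ)=\sB(u,v)+\sR(uv^\circ)$. By \eqref{eq:inverse}, for $u\in L^2$ and $v\in\V$,
\[
|\sB(u,v)|\le2\|u\|\|v\|,\qquad \sB(v,v)\ge\frac\eta2\|v\|^2 .
\]
Let $\Omega$ be the event that $|\sR(uv^\circ)|\le(\eta/4)\|u\|\|v\|$ for all $u,v\in\V$. It depends only on the second fold. On $\Omega$ we have $\wh\sB(v,v)\ge(\eta/4)\|v\|^2$, so \eqref{eq:system} is nonsingular.

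The matrix $\{\sR(\beta_i\beta_j^\circ)\}$ is banded, so its operator norm is at most a constant times its largest absolute entry. Each entry is a centered average of variables bounded by $O(b^2k^2)$, with second moment $O(b^3k^3)$. Bernstein's inequality and $k\le N_1^{1/4}$ give, for a constant $c'>0$,
\begin{equation}\label{eq:omega}
\Pr(\Omega^c)\lesssim k\exp(-c'N_1/k^3)\lesssim N_1^{-1}.
\end{equation}

Define $\nu_k\in\V$ by $\sB(\nu_k-\nu,v)=0$ for all $v\in\V$. If $\bar\nu$ approximates $\nu$ as in (S2), then
$(\eta/2)\|\nu_k-\bar\nu\|^2\le\sB(\nu-\bar\nu,\nu_k-\bar\nu)$. With \eqref{eq:inverse} this yields
\begin{equation}\label{eq:cea}
\|\nu_k-\bar\nu\|+\|\nu_k-\nu\|\lesssim k^{-M},\qquad \|\nu_k\|_{(1)}\lesssim k^{(1-M)_+}.
\end{equation}
On $\Omega$, equation \eqref{eq:system} becomes
\begin{equation}\label{eq:err}
\wh\sB(\wh\nu-\nu_k,v)=\sD(v^\circ)-\sR(\nu_kv^\circ),\qquad v\in\V .
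\end{equation}

Let $\Xi(g)$ be the supremum of $|\sR(gu)|+|\sR(gu^\circ)|$ over $u\in\V$ with $\|u\|\le1$. By (S1), $\Xi(g)^2\lesssim\sum_j\{\sR(g\beta_j)^2+\sR(g\beta_j^\circ)^2\}$. Also $\sum_j(\beta_j^{(l)})^2\lesssim k^{2l+1}$ pointwise, and likewise for $\beta_j^\circ$. For nonrandom $g$, \eqref{eq:var} therefore gives
\begin{equation}\label{eq:Xi}
\E\,\Xi(g)^2\lesssim(k^3\|g\|^2+k\|g'\|^2)/N_1 .
\end{equation}
Taking $v=\wh\nu-\nu_k$ in \eqref{eq:err}, we obtain
\begin{equation}\label{eq:L2}
\E\big[I_\Omega\|\wh\nu-\nu_k\|^2\big]\lesssim\sum_j\E\sD(\beta_j^\circ)^2+\E\,\Xi(\nu_k)^2\lesssim k^5/N_2 .
\end{equation}

\medskip\noindent{\bf Linear functionals of the hazard.}
Fix a nonrandom $f$ with $\|f\|\lesssim1$. Define $\phi\in\V$ and, on $\Omega$, $\wh\phi\in\V$ by
\[
\sB(u,\phi)=\wh\sB(u,\wh\phi)=\int fu\qquad\text{for all }u\in\V .
\]
Coercivity gives $\|\phi\|+\|\wh\phi\|\lesssim1$. Taking $v=\wh\phi$ in \eqref{eq:err} shows that, on $\Omega$,
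\begin{equation}\label{eq:rep}
\int f(\wh\nu-\nu)=\int f(\nu_k-\nu)+\sD(\wh\phi^\circ)-\sR(\nu_k\wh\phi^\circ).
\end{equation}
Since $\wh\sB(u,\wh\phi-\phi)=-\sR(u\phi^\circ)$, we have $\|\wh\phi-\phi\|\lesssim\Xi(\phi^\circ)$. By \eqref{eq:inverse} and \eqref{eq:Xi}, both $\Xi(\phi^\circ)$ and $\Xi(\nu_k)$ have second moment $O(k^3/N_1)$. Furthermore, $\sD$ is independent of $(\Omega,\wh\phi)$, so \eqref{eq:var} applies conditionally. It follows that
\begin{equation}\label{eq:second}
\begin{gathered}
\E\big[I_\Omega\,\sD(\wh\phi^\circ-\phi^\circ)^2\big]\lesssim\frac{k^7}{N_1N_2},\\
\E\big[I_\Omega\,|\sR\{\nu_k(\wh\phi^\circ-\phi^\circ)\}|\big]+\E\big[I_\Omega\,\sR(\nu_k\wh\phi^\circ)^2\big]\lesssim\frac{k^3}{N_1}.
\end{gathered}
\end{equation}
For the second line, the two integrands are at most constant multiples of $\Xi(\nu_k)\Xi(\phi^\circ)$ and $\Xi(\nu_k)^2$.

Now let $v$ be any element of $\V$ with $v(1)=0$, so that $v^\circ=v$. Then
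\[
\int f(\nu_k-\nu)=\int(f-Hv)(\nu_k-\nu),\qquad \sB(u,\phi-v)=\int(f-Hv)u\quad(u\in\V).
\]
The second identity gives $\|\phi-v\|\lesssim\|f/H-v\|$. Hence, for $l\le2$,
\begin{equation}\label{eq:dual}
\Big|\int f(\nu_k-\nu)\Big|\lesssim k^{-M}\|f/H-v\|,\qquad \|\phi^\circ-v\|_{(l)}\lesssim k^l\|f/H-v\| .
\end{equation}

\medskip\noindent{\bf The cumulative hazard.}
Take $f=I_{[0,t]}$. Approximate the Lipschitz function $1/H$ by $v_0\in\V$ as in (S2). Let $v$ retain those terms of the B-spline expansion of $v_0$ whose closed support lies in $[0,t)$. Then $v=v_0$ to the left of $t-(r+1)/k$, and $v=0$ on $[t,1]$. In between, $|v^{(l)}|\lesssim k^l$ by (S1). Thus $\|f/H-v\|\lesssim k^{-1/2}$ and $\|v\|_{(2)}\lesssim k^{3/2}$, and \eqref{eq:dual} gives $\|\phi^\circ\|_{(2)}\lesssim k^{3/2}$. By \eqref{eq:var} and \eqref{eq:rep}--\eqref{eq:dual}, uniformly in $t$,
\begin{equation}\label{eq:cum}
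\E\Big[I_\Omega\Big\{\int_0^t(\wh\nu-\nu)\Big\}^2\Big]\lesssim k^{-2M-1}+\frac{k^3}{N_2}+\frac{k^7}{N_1N_2}.
\end{equation}

\medskip\noindent{\bf The linear part.}
From now on take $f=W$. The function $f/H=\Psi$ satisfies $\|\Psi\|_{C^{m+1}}\lesssim1$ and $\Psi(1)=0$. Approximate it as in (S2) and subtract the value of the approximant at $1$. This gives $v\in\V$ with $v(1)=0$ and $\|\Psi-v\|_\infty\lesssim k^{-m-1}$. By (S2) and \eqref{eq:dual},
\[
\Big|\int W(\nu_k-\nu)\Big|\lesssim k^{-p},\qquad\|\phi^\circ\|_{(1)}\lesssim1,\qquad\|\phi^\circ\|_{(2)}\lesssim k^{(1-m)_+}.
\]
Using \eqref{eq:var}, \eqref{eq:cea} and $\|g_1g_2\|_{(1)}\lesssim\|g_1\|_{(1)}\|g_2\|_{(1)}$, we get
\begin{equation}\label{eq:lin}
\E|\sD(\phi^\circ)|+\E|\sR(\nu_k\phi^\circ)|\lesssim k^{(1-m)_+}N_2^{-1/2}.
\end{equation}

\medskip\noindent{\bf The risk bound.}
Let $[x]$ denote $x$ clipped to $[-1,L+1]$. For real $x$ and $x_0\in[0,L]$,
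\[
\big|\exp(\pm[x])-\exp(\pm x_0)\{1\pm(x-x_0)\}\big|\lesssim(x-x_0)^2 .
\]
This is Taylor's formula if $|x-x_0|\le1$, and otherwise the left side is $O(|x-x_0|)$. Apply it in \eqref{eq:est} with $x=\int_0^y\wh\nu$ and $x_0=\int_0^y\nu$. Since $H/G=S$ and $\int w(y)S(y)\int_0^y(\wh\nu-\nu)\,dy=\int W(\wh\nu-\nu)$, equation \eqref{eq:rep} gives, on $\Omega$,
\begin{equation}\label{eq:expand}
\widetilde\theta-\theta=\mathrm{Rem}+\begin{cases}-\sD(\phi^\circ)+\sR(\nu_k\phi^\circ),&\nu=\lambda_T,\\ \sD(\phi^\circ)-\sR(\nu_k\phi^\circ)+\sR_3\{w\exp(\wh\Lambda)\},&\nu=\lambda_C.\end{cases}
\end{equation}
By \eqref{eq:second}, \eqref{eq:cum}, $2M+1\ge p$ and $N_2\le N_1$,
\begin{equation}\label{eq:rem}
\E\big[I_\Omega|\mathrm{Rem}|\big]\lesssim k^{-p}+\frac{k^3}{N_2}+\Big(\frac{k^7}{N_1N_2}\Big)^{1/2}+\frac{k^7}{N_1N_2}.
\end{equation}
The third fold is independent of $\wh\nu$, and $\|w\exp(\wh\Lambda)\|_{(1)}\lesssim1+\|\wh\nu\|$. So \eqref{eq:var} and \eqref{eq:L2} give
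\[
\E\big[I_\Omega|\sR_3\{w\exp(\wh\Lambda)\}|\big]\lesssim N_1^{-1/2}+\{k^5/(N_1N_2)\}^{1/2}.
\]

Finally, take $k=\lfloor k_*\rfloor\asymp k_*$. Then $N_2\ge k^{2M+4}$ and $N_1N_2\ge k^{2p+7}$. Consequently each of $k^{1-m}N_2^{-1/2}$, $k^3/N_2$ and $\{k^7/(N_1N_2)\}^{1/2}$ is at most $k^{-p}$. Together with \eqref{eq:lin}, this shows that $\E[I_\Omega|\widetilde\theta-\theta|]\lesssim\rho_n$ for each rotation of the folds. The final clipping does not increase the error and keeps it bounded. By \eqref{eq:omega}, the three exceptional events contribute $O(N_1^{-1})$.
\end{proof}

\section*{B. Proof of Theorem 2}

\begin{proof}
One family of alternatives yields all three terms of $\rho_n$. Let $\nu$ denote a hazard with index $M$, and let $\widetilde\nu$ denote the other hazard.

\medskip\noindent{\bf The alternatives.}
Let $J=\lceil M\rceil+2$, and let $u$ be the $J$th derivative of a nonzero smooth function with compact support in $(0,1)$. For an integer $k\ge2$, put $\psi=(bk)^{-2}u-u''$. Both $u$ and $\psi$ are orthogonal to polynomials of degree below $J$. Each derivative of $\psi$ is bounded uniformly in $b$ and $k$, and integration by parts gives $\|\psi\|\ge\|u''\|>0$. For $\sigma\in\{-1,1\}^k$, set
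\[
u_\sigma(y)=\sum_{j=0}^{k-1}\sigma_ju(ky-j),\qquad f_\sigma(y)=\sum_{j=0}^{k-1}\sigma_j\psi(ky-j).
\]
Since $f_\sigma=(bk)^{-2}(u_\sigma-b^2u_\sigma'')$, we have
\begin{equation}\label{eq:local}
f_\sigma*f_e=(bk)^{-2}u_\sigma .
\end{equation}
Thus the noise does not spread these perturbations beyond their cells.

Let $\ell=L/2$, $S_0(y)=\exp(-\ell y)$ and $H_0=S_0^2$. For a small constant $c_0\in(0,1)$, take
\[
c=c_0k^{-m},\qquad 0<a\le c_0k^{-M},
\]
so that $a\le c$. Define
\[
H_\sigma=H_0+\frac ckf_\sigma,\qquad \nu_\sigma^\pm=\ell\pm\frac{af_\sigma}{H_\sigma},\qquad
\widetilde\nu_\sigma^\pm=\ell-\frac ck\,\frac{f_\sigma'+2\ell f_\sigma}{H_\sigma}\mp\frac{af_\sigma}{H_\sigma}.
\]
For small $c_0$ we have $H_\sigma\asymp1$. The two hazards sum to $-H_\sigma'/H_\sigma$ and $H_\sigma(0)=1$, so $H_\sigma$ is the at-risk function for both signs. The $l$th derivatives of $\nu_\sigma^\pm-\ell$ and $\widetilde\nu_\sigma^\pm-\ell$ are $O(ak^l)$ and $O(ck^l)$. Their respective $C^M$ and $C^m$ norms are therefore $O(c_0)$. Hence all these pairs lie in $\mathcal P$ when $c_0$ is small.

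\medskip\noindent{\bf The released distributions.}
The two sub-densities are
\[
\nu_\sigma^\pm H_\sigma=\ell H_0+\frac ck\ell f_\sigma\pm af_\sigma,\qquad
\widetilde\nu_\sigma^\pm H_\sigma=\ell H_0-\frac ck(f_\sigma'+\ell f_\sigma)\mp af_\sigma,
\]
and the atom at $1$ always has mass $H_0(1)$. Code the released indicator as $d=1$ if it reports the type of exit belonging to $\nu$, and as $d=-1$ otherwise. Let $q_0(z,d)$ be the released density when both hazards equal $\ell$. By \eqref{eq:local}, the released density under an alternative is
\[
q_\sigma^\pm(z,d)=q_0(z,d)+\frac1{(bk)^2}\Big[\frac ck\Big\{\kappa d\ell\,u_\sigma(z)-\frac{1-\kappa d}2u_\sigma'(z)\Big\}\pm\kappa d\,a\,u_\sigma(z)\Big].
\]
It equals $q_0$ for $z\notin[0,1]$. For $z\in[0,1]$ we have $q_0\gtrsim1/b$, because $f_e\ge\exp(-\bar\epsilon)/(2b)$ on $[-1,1]$. On the cell $\mathcal C_j=[j/k,(j+1)/k)\times\{-1,1\}$ we can thus write
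\[
q_\sigma^\pm=q_0(1+\sigma_jU^\pm).
\]
Here $U^\pm$ does not depend on $\sigma$, $\int_{\mathcal C_j}U^\pm q_0=0$, and for a constant $C_1$,
\[
|U^\pm|\le\alpha:=\frac{C_1c}{bk^2},\qquad |U^+-U^-|\le\gamma:=\frac{C_1\kappa a}{bk^2}.
\]
Take $c_0$ small enough that $\alpha\le1/2$. The cell $\mathcal C_j$ has the same probability $\pi_j$ under all alternatives, and $\pi_j\le\pi:=1/(bk)$.

\medskip\noindent{\bf The divergence.}
Let $Q_\sigma^\pm$ be the law of the $n$ released records, and let $Q^\pm$ be its average over uniform $\sigma$. Bounding the Kullback--Leibler divergence of one record by its $\chi^2$ divergence gives
\begin{equation}\label{eq:KL1}
\KL(Q_\sigma^+,Q_\sigma^-)\le2nk\pi\gamma^2\lesssim N_2a^2k^{-4}.
\end{equation}
By joint convexity, the same bound holds for $\KL(Q^+,Q^-)$.

We improve it when $x:=n\pi\alpha^2\le1$. Condition on which cell, if any, contains each record. This allocation has the same law under all alternatives. Given it, both mixtures are products over the cells, and records outside the cells have the same law under both. In a cell with $t$ records, the density relative to $q_0(\cdot\mid\mathcal C_j)^{\otimes t}$ is
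\[
F^\pm=\frac12\prod_{i=1}^t(1+U_i^\pm)+\frac12\prod_{i=1}^t(1-U_i^\pm)=\sum_{\substack{A\subset\{1,\dots,t\}\\|A|\text{ even}}}\ \prod_{i\in A}U_i^\pm .
\]
The arithmetic--geometric mean inequality and $\alpha\le1/2$ give $F^-\ge(1-\alpha^2)^{t/2}\ge(1+\alpha^2)^{-t}$. The terms of $F^+-F^-$ belonging to different sets $A$ are orthogonal under the reference measure. A term with $|A|=l$ is bounded by $l\alpha^{l-1}\gamma$. So the divergence within this cell is at most
\[
(1+\alpha^2)^t\sum_{l\ge2}\binom tl\,l^2\alpha^{2l-2}\gamma^2 .
\]
Since $t$ is binomial with parameters $n$ and $\pi_j$,
\[
\E\Big[\binom tl(1+\alpha^2)^t\Big]=\binom nl\{\pi_j(1+\alpha^2)\}^l(1+\pi_j\alpha^2)^{n-l}\le\frac{(2n\pi)^l}{l!}\exp(x).
\]
Summing over the $k$ cells, we find
\[
\KL(Q^+,Q^-)\le\frac{k\gamma^2}{\alpha^2}\exp(x)\sum_{l\ge2}\frac{l^2(2x)^l}{l!}\lesssim\frac{k\gamma^2x^2}{\alpha^2}=nk\pi\gamma^2x .
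\]
As $x\asymp N_1c^2k^{-5}$, the two bounds combine to give
\begin{equation}\label{eq:KL2}
\KL(Q^+,Q^-)\lesssim N_2a^2k^{-4}\min(1,N_1c^2k^{-5})\le c_0^2\min\Big(\frac{N_2}{k^{2M+4}},\frac{N_1N_2}{k^{2p+7}}\Big).
\end{equation}
The implicit constants in \eqref{eq:KL1} and \eqref{eq:KL2} do not depend on $c_0$. We now fix $c_0$ so small that their products with $c_0^2$ are at most $1/2$.

\medskip\noindent{\bf The separation of the targets.}
Put $Z(y)=\int_0^yf_\sigma/H_\sigma$. The survivor function of the event time is $\bar S\exp(\mp\iota aZ)$, where
\[
(\bar S,\iota)=(S_0,\,1)\ \text{ if }\nu=\lambda_T,\qquad(\bar S,\iota)=\Big(S_0+\frac ck\frac{f_\sigma}{S_0},\,-1\Big)\ \text{ if }\nu=\lambda_C .
\]
In both cases $\bar S\asymp1$. Decompose
\[
Z=Z_1-\frac ckZ_2,\qquad Z_1(y)=\int_0^y\frac{f_\sigma}{H_0},\qquad Z_2(y)=\int_0^y\frac{f_\sigma^2}{H_0H_\sigma}.
\]
We have $0\le Z_2\lesssim1$. Also $Z_2\gtrsim1$ on $[1/2,1]$, since $[0,1/2]$ contains at least $k/3$ full cells and $\|\psi\|\gtrsim1$. This term is the source of the separation.

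For fixed smooth $g$, Taylor expansion on each cell and the vanishing moments of $\psi$ give $|\int gf_\sigma|\lesssim k^{-J}$ and $\sup_y|\int_0^ygf_\sigma|\lesssim k^{-1}$. Therefore $|Z_1|+|Z|\lesssim k^{-1}$. By Fubini's theorem, also $|\int wS_0Z_1|\lesssim k^{-J}$. It follows that
\[
\int w\bar SZ=-\frac ck\int w\bar SZ_2+O(k^{-J}+ck^{-2}).
\]
Write $\bar\theta_\sigma=\int w\bar S$, and let $\theta_\sigma^\pm$ be the target under an alternative. Expanding the exponential gives
\[
\pm\iota(\theta_\sigma^\pm-\bar\theta_\sigma)=\frac{ac}k\int w\bar SZ_2+O(ak^{-J}+ack^{-2}+a^2k^{-2}).
\]
Because $J\ge m+2$, $a\le c$ and $c_0$ is fixed, the error is $O(ack^{-2})$. So there are constants $c_1>0$ and $k_0$ such that, for all $k\ge k_0$ and all $\sigma$,
\begin{equation}\label{eq:sep}
\pm\iota(\theta_\sigma^\pm-\bar\theta_\sigma)\ge c_1ac/k .
\end{equation}
Moreover, $\theta_0=\int wS_0$ satisfies $|\bar\theta_\sigma-\theta_0|\lesssim ck^{-J-1}$. Since $J>M$, we can enlarge $k_0$ so that this difference is at most $c_1ac/(2k)$ when $a=c_0k^{-M}$ and $k\ge k_0$.

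\medskip\noindent{\bf The testing argument.}
First take $k=\max(k_0,\lceil k_*\rceil)\asymp k_*$ and $a=c_0k^{-M}$. The minimum in \eqref{eq:KL2} is at most one. By Pinsker's inequality, $Q^+$ and $Q^-$ are at total variation distance at most $1/2$. By \eqref{eq:sep}, the two families of targets lie on opposite sides of $\theta_0$, each at distance at least $c_1ac/(2k)\asymp k_*^{-p}$. The test that compares $\check\theta$ with $\theta_0$ errs with probability at least $1/4$ under one of the mixtures. Hence $\sup_{\mathcal P}\E|\check\theta-\theta|\gtrsim k_*^{-p}$.

Next take $k=k_0$, a single $\sigma$, and $a=c_0k_0^{-M}N_2^{-1/2}$. By \eqref{eq:KL1}, $\KL(Q_\sigma^+,Q_\sigma^-)\le1/2$. The same argument with threshold $\bar\theta_\sigma$ gives a risk of order at least $N_2^{-1/2}$. The two bounds together give $\rho_n$.

At fixed budgets, $\rho_n\asymp n^{-1/2}$ exactly when $p/(2M+4)\ge1/2$ and $2p/(2p+7)\ge1/2$. These inequalities are \eqref{eq:region}.
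\end{proof}

\section*{C. Proof of Theorem 3}

\begin{proof}
Here $N_1\asymp N_2\asymp n$, $m>1$ and $p>7/2$. For $k=\lceil n^{1/7}/\log n\rceil$ and large $n$, the bounds of Supplement A apply. By \eqref{eq:omega} and \eqref{eq:rem}, the remainder in \eqref{eq:expand} is $o_p(n^{-1/2})$.

Since $m+1>2$, (S2) and \eqref{eq:dual} give $\|\phi^\circ-\Psi\|_{(2)}\lesssim k^{1-m}\to0$. Similarly, (S2), \eqref{eq:inverse} and \eqref{eq:cea} give $\|\nu_k-\nu\|_{(1)}\lesssim k^{1-M}\to0$. By \eqref{eq:cea} and \eqref{eq:L2}, $\|\wh\nu-\nu\|\to0$ in probability. The clipping of $\wh\Lambda$ is thus inactive with probability tending to one, and $\|w\exp(\wh\Lambda)-w/G\|_{(1)}=o_p(1)$ when $\nu=\lambda_C$. Applying \eqref{eq:var}, conditionally on the first two folds in the case of $\sR_3$, we obtain
\[
\widetilde\theta-\theta=o_p(n^{-1/2})+\begin{cases}-\sD(\Psi)+\sR_2(\lambda_T\Psi),&\nu=\lambda_T,\\ \sD(\Psi)-\sR_2(\lambda_C\Psi)+\sR_3(w/G),&\nu=\lambda_C.\end{cases}
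\]

Averaging over the three rotations replaces each fold average by the average over all retained records. If $\nu=\lambda_T$, the resulting summand is $\xi$. If $\nu=\lambda_C$, it is
\[
\A\Big\{\Psi-\theta+\int_0^{\cdot}(w/G-\lambda_C\Psi)\Big\}(Y^*)-\wh\delta\,\A\Psi(Y^*).
\]
This also equals $\xi$, because $\Psi(0)=\theta$ and $\Psi'=(\lambda_T+\lambda_C)\Psi-w/G$. The variable $\xi$ has mean zero and, by \eqref{eq:var}, finite variance. The final clipping is inactive with probability tending to one, and the discarded records are negligible. The central limit theorem completes the proof.
\end{proof}

\end{document}
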